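# Sharp Convergence Rates for Modified Runge-Kutta-Type Methods under a Lipschitz and a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified Runge-Kutta-type iteration of Pornsawad and Böckmann for nonlinear ill-posed problems with an $L$-Lipschitz derivative, under the source condition $w_*-\zeta=F'(w_*)^*v$. Let the Runge-Kutta method be A-stable, with a stability function satisfying $R(\infty)\ne1$. Let the step sizes $\tau_k$ increase to infinity by at most $\sigma$ per step, where $L\|v\|+\sigma<1$. For a suitably scaled equation and a large first step we prove local convergence with the rate $O(1/\tau_k)$ for exact data, which is the square of the known bound. At noise level $\varepsilon$, a new a priori rule gives the error $O(\sqrt\varepsilon)$. So does a filtered discrepancy rule with a large enough parameter, provided $\zeta\ne w_*$. The order $1/\tau_k$, the constant $1$ and the condition on $R(\infty)$ cannot be improved, and the ordinary discrepancy principle can fail. If $|R(\infty)|<1$ and $L\|v\|<1$, a variant with a small damping term inside the Runge-Kutta step attains the optimal Hölder rates for source exponents in $[1/2,1]$ within $O(|\ln\varepsilon|)$ steps.

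*Keywords:* Nonlinear ill-posed problems, implicit Runge-Kutta methods, iterative regularization, convergence rates, stopping rules

*AMS Classification:* 65J15, 65J20, 47J06, 65L06

## 1. Introduction

We are concerned with an ill-posed equation

$$F(w)=g, \tag{1}$$

in which $F:\mathcal D(F)\subset X\to Y$ is a Fréchet differentiable map between real Hilbert spaces. A solution $w_*$ is to be recovered from data $g^\varepsilon$ satisfying

$$\|g^\varepsilon-g\|\le\varepsilon. \tag{2}$$

Applying a Runge-Kutta (RK) method to asymptotic regularization [21] gives the iterations studied in [19] for linear problems and in [4] for nonlinear ones. In [15], Pornsawad and Böckmann added a damping term, following Scherzer's modified Landweber method [20]. For a Butcher tableau $(A,b)$ and an a priori guess $\zeta\in X$, their iteration starts from $w_0^\varepsilon=w_0$ and reads

$$w_{k+1}^\varepsilon=w_k^\varepsilon-\tau_k\varphi(\tau_kS_k^*S_k)S_k^*\big(F(w_k^\varepsilon)-g^\varepsilon\big)-\tau_k^{-1}(w_k^\varepsilon-\zeta), \tag{3}$$

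where $S_k=F'(w_k^\varepsilon)$ and $\varphi(x)=b^T(I+xA)^{-1}\mathbf 1$. Their main result [15, Theorem 2] assumes the Lipschitz condition

$$\|F'(w)-F'(\tilde w)\|\le L\|w-\tilde w\|,\qquad w,\tilde w\in B_\rho(w_*)\subset\mathcal D(F), \tag{4}$$

written here on a closed ball around $w_*$, and the source condition

$$w_*-\zeta=T^*v,\qquad T:=F'(w_*), \tag{5}$$

with small $v$. For $\tau_k=(k+l_0)^\psi$, $0<\psi<1$, it gives the rate $O(k^{-\psi/2})$ for exact data. With noisy data the iteration is stopped at the first $k$ for which

$$\tau_k\varepsilon>C_0\qquad\text{or, alternatively,}\qquad\|F(w_k^\varepsilon)-g^\varepsilon\|\le\lambda\varepsilon. \tag{6}$$

The error bound is $O(\sqrt\varepsilon)$ for the first rule. For the second it is expressed only in terms of the stopping index. The proof rests on the hypothesis

$$\frac{c_1}{\sqrt2}\|y\|\le\|\varphi(\tau_kS_kS_k^*)y\|\le c_1\|y\|,\qquad y\in Y. \tag{7}$$

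If the stability function $R$ is bounded on the negative axis, then $\varphi(x)\to0$ as $x\to\infty$, so (7) forces $\tau_k\|S_k\|^2$ to stay bounded. Thus for the Levenberg-Marquardt and Radau methods (7) cannot hold along a convergent iteration with $\tau_k\to\infty$, unless $T=0$. In [17] the continuous version of (3) is analysed under the tangential cone condition, and in [16] logarithmic source conditions are treated.

The benchmark under (4) and (5) is Tikhonov regularization. By [5, 13], its minimizers have the error $O(\varepsilon^{2\nu/(2\nu+1)})$ for source exponents $1/2\le\nu\le1$ as soon as $L\|v\|<1$. The published results for iterative methods that we know ask for more. Stronger smallness conditions are imposed for the iteratively regularized Gauss-Newton method [1, 3, 8] and for the TIGRA method [18]. The same is true of the Newton-type methods in [10], which also reach exponents $\nu>1$, and of the regularized gradient method for smooth functionals in [12]. The recent rates for Landweber-type methods in [6, 9] use range invariance.

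We prove three things, none of which needs (7), a cone condition or range invariance.

- Suppose that the tableau is A-stable with $R(\infty)\neq1$, that $\tau_k$ increases to infinity by at most $\sigma$ per step, and that $L\|v\|+\sigma<1$. After scaling (1), and for large $\tau_0$, the iteration (3) with exact data converges from every $w_0\in B_{\rho/2}(w_*)$ with the rate $O(1/\tau_k)$. For the steps of [15] this replaces $k^{-\psi/2}$ by $k^{-\psi}$. The error $O(\sqrt\varepsilon)$ is reached after $O(\varepsilon^{-1/(2\psi)})$ steps instead of $O(\varepsilon^{-1/\psi})$. If $\zeta\ne w_*$, it is also reached by an a posteriori rule (Theorem 1).
- The order $1/\tau_k$, the constant $1$ and the condition $R(\infty)\ne1$ are sharp. Once (7) is dropped, both rules in (6) can fail to give convergence, even for linear problems (Theorem 1(ii) and Propositions 3–5).
- If in addition $|R(\infty)|<1$, moving the damping term inside the RK step yields all the Tikhonov rates above in $O(|\ln\varepsilon|)$ steps. With suitable parameters this needs only the Tikhonov condition $L\|v\|<1$ (Theorem 2).

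Section 2 describes the tableaux and estimates a single step. The rates are derived in Section 3, and Section 4 contains examples and counterexamples.

## 2. Convergence Analysis

All tableaux are assumed to satisfy $b^T\mathbf 1=1$, with $I+xA$ invertible for $x\ge0$. Then $\varphi$ is rational, has no poles on $[0,\infty)$, and $\varphi(0)=1$. We put

$$r(x)=1-x\varphi(x)=R(-x),\qquad \chi(x)=\frac2{\varphi(x)}-x=x\,\frac{1+r(x)}{1-r(x)},\qquad m(x)=\frac{1/\varphi(x)-1}{x}. \tag{8}$$

We call the tableau *admissible* if $\varphi>0$ and $\inf\chi>0$ on $[0,\infty)$, and $r(\infty)\ne1$. It is *strongly admissible* if also $r(\infty)\ne-1$. We set

$$\Theta=\max\Big\{1,\ \sup_{x\ge0}1/\chi(x)\Big\}.$$

For an admissible tableau $r=(\chi-x)/(\chi+x)$, so $|r|\le1$. Moreover $x\varphi(x)\to1-r(\infty)>0$, so $m$ is a bounded rational function on $[0,\infty)$. In the strongly admissible case $x/\chi(x)$ is bounded too. Hence, for every bounded operator $S:X\to Y$ and $\tau>0$,

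$$\|\chi(\tau SS^*)^{-1/2}\|\le\sqrt\Theta,\qquad\text{and}\quad\|\chi(\tau SS^*)^{-1/2}S\|\le C\tau^{-1/2}\ \text{ if strongly admissible.} \tag{9}$$

**Proposition 1.** An A-stable tableau is admissible if and only if $r(\infty)\ne1$, and then $\Theta=1$. Every tableau with $|r|<1$ on $(0,\infty]$ is strongly admissible.

*Proof.* Let the tableau be A-stable. Since $r$ is not constant, $|r|<1$ in the open right half-plane. Therefore $\varphi>0$ on $[0,\infty)$, and $H=(1+r)/(1-r)$ maps that half-plane into itself. The Schwarz-Pick lemma gives $|H'(x)|\le H(x)/x$ for $x>0$. So $\chi(x)=xH(x)$ is nondecreasing, and $\chi\ge\chi(0)=2$.

If $|r|<1$ on $(0,\infty]$, then $\varphi$ and $\chi$ are positive and continuous on $[0,\infty)$, and $\chi(x)/x$ has a positive limit. This gives the second statement. □

In Sections 2 and 3 we assume (2), (4) with $L>0$, and (5). We fix an admissible tableau and numbers $\kappa,\sigma>0$ with

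$$L\|v\|\le\kappa,\qquad\Theta\kappa+\sigma<1. \tag{10}$$

The letter $C$ denotes constants that depend only on the tableau, $\kappa$ and $\sigma$.

In Proposition 2 and in the proofs of Section 3 we take $L=1$. This is achieved by replacing $F$ with $LF(\cdot/L)$, which multiplies the iterates, the data, $w_*$, $\zeta$, $\varepsilon$, $\rho$ and $v$ by $L$ and leaves the derivatives unchanged.

For $w\in B_\rho(w_*)$ write

$$e=w-w_*,\quad S=F'(w),\quad u=(S-T)^*v,\quad q=g-F(w)+Se,\quad q'=F(w)-g-Te.$$

A subscript $k$ will indicate that $w=w_k^\varepsilon$. From (4) and (5) we get

$$\|u\|\le\kappa\|e\|,\qquad\|q\|,\|q'\|\le\tfrac12\|e\|^2,\qquad\langle u,e\rangle=\langle v,q+q'\rangle \tag{11}$$

and

$$w-\zeta=S^*v-(u-e),\qquad F(w)-g^\varepsilon=Se-q+g-g^\varepsilon. \tag{12}$$

Both iterations below will be written in the form $e_+=e+\alpha(u-e)-\tau S^*\pi$. We estimate a shifted error $z=e+d$, where $d$ removes the leading part of the bias.

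**Proposition 2.** There is $\eta\in(0,1/4]$, depending only on $\Theta,\kappa,\sigma$, with the following property. Let $\tau>0$, $0<\alpha\le\eta$, $0<s\le1$, and put $\gamma=\alpha/\tau$ and $a=\sqrt{2s\kappa\gamma}$. For $w\in B_\rho(w_*)$, $\pi\in Y$ and $d,d_+\in X$ define

$$\begin{aligned}&z=e+d,\qquad y=z+\alpha(u-e),\qquad z_+=y-\tau S^*\pi+d_+-d,\\&\xi=\varphi(\tau SS^*)^{-1}\pi-Sy+q-s\gamma v.\end{aligned} \tag{13}$$

If $\|z\|\le a$ and

$$\|d\|\le\eta a,\qquad\|d_+-d\|\le\eta\alpha a,\qquad\|\chi(\tau SS^*)^{-1/2}\xi\|\le\eta\sqrt\gamma\,a, \tag{14}$$

then

$$\|z_+\|\le\frac a{1+\sigma\alpha} \tag{15}$$

and

$$\tau\|\pi\|^2\le2\Theta\big(\|z\|^2-\|z_+\|^2\big)+C\alpha a^2. \tag{16}$$

*Proof.* Write $\chi$ for $\chi(\tau SS^*)$ and let $\omega=q-s\gamma v-\xi$, so that $Sy=\varphi(\tau SS^*)^{-1}\pi+\omega$. Expanding the square and using the definition of $\chi$, we obtain

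$$\|y-\tau S^*\pi\|^2=\|y\|^2-2\tau\langle\omega,\pi\rangle-\tau\|\chi^{1/2}\pi\|^2\le\|y\|^2+\tau\|\chi^{-1/2}\omega\|^2. \tag{17}$$

We have $\|u\|\le\|e\|\le(1+\eta)a$ and $\langle z,u-e\rangle=\langle u,e\rangle-\|z\|^2+\langle d,u+z\rangle$. With (11) and $\alpha\le\eta$ this gives

$$\|y\|^2\le(1-2\alpha)\|z\|^2+2\alpha\langle v,q+q'\rangle+C\eta\alpha a^2. \tag{18}$$

Each of $\|q\|$, $\|q'\|$ and $s\gamma\|v\|$ is at most $(1+\eta)^2a^2/2\le C\sqrt\gamma\,a$. Since $\tau\gamma=\alpha$, it follows from (9) and (14) that

$$\tau\|\chi^{-1/2}\omega\|^2\le\Theta\tau\|q-s\gamma v\|^2+C\eta\alpha a^2\le C\alpha a^2. \tag{19}$$

The product $\langle v,q\rangle$ enters (18) and (19) with opposite signs. The sharp constant comes from combining these terms before estimating them. Using $\tau a^2=2s\kappa\alpha$, we find

$$\begin{aligned}
&\Theta\tau\|q-s\gamma v\|^2+2\alpha\langle v,q+q'\rangle\\
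&\quad=\Theta\tau\big(\|q\|^2+s^2\gamma^2\|v\|^2\big)+2\alpha(1-\Theta s)\langle v,q\rangle+2\alpha\langle v,q'\rangle\\
&\quad\le(1+\eta)^4\kappa\alpha a^2\big(\Theta s+|1-\Theta s|+1\big)\le2(1+\eta)^4\Theta\kappa\alpha a^2.
\end{aligned}$$

Together with (17)–(19) this yields

$$\|y-\tau S^*\pi\|^2\le\big(1-2\alpha(1-\Theta\kappa-C\eta)\big)a^2.$$

For small $\eta$ the right-hand side is at most $a^2$, and then (14) implies

$$\|z_+\|^2\le\|y-\tau S^*\pi\|^2+3\eta\alpha a^2. \tag{20}$$

By (10) we can fix $\eta$ so small that $\|z_+\|^2\le(1-2\sigma\alpha)a^2\le(1+\sigma\alpha)^{-2}a^2$. This is (15).

To prove (16), insert

$$-2\langle\omega,\pi\rangle\le2\|\chi^{-1/2}\omega\|^2+\tfrac12\|\chi^{1/2}\pi\|^2$$

into the identity in (17). By (18) we have $\|y\|^2\le\|z\|^2+C\alpha a^2$. Hence (19) and (20) give

$$\tfrac\tau2\|\chi^{1/2}\pi\|^2\le\|z\|^2-\|z_+\|^2+C\alpha a^2,$$

and (16) follows from $\chi\ge1/\Theta$. □

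## 3. Convergence Rate Analysis

For the iteration (3) we allow all step sizes with

$$0\le\tau_{k+1}-\tau_k\le\sigma,\qquad\tau_k\to\infty. \tag{21}$$

The rules (6) are replaced by the following ones, with parameters $\mu,\lambda>0$.

*A priori stopping criterion.* $N$ is the first index with

$$L\varepsilon\tau_N^2>\mu, \tag{22}$$

and $N=\infty$ if $\varepsilon=0$.

*A posteriori stopping criterion.* Let $p_k=\varphi(\tau_kS_kS_k^*)(F(w_k^\varepsilon)-g^\varepsilon)$. Then $k_*$ is the first index $k>|\ln\varepsilon|$ with

$$\|p_{k-1}\|+\|p_k\|\le\lambda\varepsilon. \tag{23}$$

The RK increment in (3) is $-\tau_kS_k^*p_k$, so $p_k$ can be obtained as part of the step. Filtered residuals also appear in the rule of [8], and a test involving two successive iterates appears in [11].

**Theorem 1.** Let the tableau be admissible, and assume (4), (5), (10) and (21). Let $\mu>0$ be sufficiently small, depending only on the tableau, $\kappa$ and $\sigma$. Suppose that

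$$\tau_0\ge\mu^{-2},\qquad\|w_0-w_*\|\le\frac{\sqrt\kappa}{L\tau_0}\le\frac\rho2, \tag{24}$$

and that one of the following holds:

(a) $\|T\|\le\mu$;

(b) the tableau is strongly admissible and $L\|w_*-\zeta\|\le\mu$.

Then the iteration (3) has the following properties.

(i) For $0\le k\le N$ the iterates lie in $B_\rho(w_*)$ and

$$\|w_k^\varepsilon-w_*\|\le\frac{2\sqrt\kappa}{L\tau_k}. \tag{25}$$

In particular, $\|w_N^\varepsilon-w_*\|\le2\sqrt{\kappa\varepsilon/(\mu L)}$ if $\varepsilon>0$.

(ii) For exact data (25) holds for all $k$, and

$$\limsup_{k\to\infty}\tau_k\|w_k-w_*\|\ge\tfrac12\|w_*-\zeta\|.$$

(iii) There is $\lambda_0\ge1$, depending only on the tableau, $\kappa$, $\sigma$ and $\mu$, such that $k_*\le N$ for $\lambda\ge\lambda_0$ and all small $\varepsilon>0$. If also $\zeta\ne w_*$, then

$$\|w_{k_*}^\varepsilon-w_*\|=O(\sqrt\varepsilon).$$

Conditions (24) and (a) can be met by scaling for any $w_0\in B_{\rho/2}(w_*)$. Take $\tau_0$ large and multiply (1) by $2\sqrt\kappa/(L\rho\tau_0)$. This multiplies $L$ and $T$ by the same small factor and leaves $L\|v\|$ unchanged.

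The steps $\tau_k=(k+l_0)^\psi$ satisfy (21) for any given $\sigma$ once $l_0$ is large. For these steps and an admissible A-stable tableau, $L\|v\|<1$ therefore suffices. The choice $\tau_k=\tau_0+\sigma k$ gives the rate $O(1/k)$ and $N=O(\varepsilon^{-1/2})$.

*Proof.* Let $L=1$ and $h=w_*-\zeta$. In both cases (a) and (b) we have $\|h\|\le\mu$.

(i) We apply Proposition 2 with $s=1$ and

$$\alpha_k=\tau_k^{-1},\quad\gamma_k=\alpha_k^2,\quad a_k=\sqrt{2\kappa}\,\alpha_k,\quad d_k=\alpha_km(\tau_kT^*T)h,\quad\pi_k=p_k+\gamma_kv.$$

By (21), $|\alpha_{k+1}-\alpha_k|\le\alpha_k^2$ and $\ln(\tau_{k+1}/\tau_k)\le\alpha_k$. The boundedness of $m$ and estimate (34) of the Appendix give

$$\|d_k\|\le C\mu a_k,\qquad\|d_{k+1}-d_k\|\le C\mu\alpha_ka_k.$$

For small $\mu$ the first two conditions in (14) therefore hold, and so does $\alpha_k\le\eta$.

We show by induction that $z_k=e_k+d_k$ satisfies $\|z_k\|\le a_k$ for $k\le N$. This inequality implies $\|e_k\|\le\frac54a_k\le2\sqrt\kappa\,\alpha_k\le\rho$, which is (25). For $k=0$ it follows from $\|e_0\|\le a_0/\sqrt2$ and $\|d_0\|\le a_0/4$.

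Suppose that it holds for some $k<N$. By (3) and (12),

$$e_{k+1}=e_k+\alpha_k(u_k-e_k)-\tau_kS_k^*\pi_k,$$

so $z_{k+1}$ is the element $z_+$ of (13). Since $1/\varphi(x)=1+xm(x)$, we have

$$\varphi(\tau_kS_kS_k^*)^{-1}\pi_k=S_ke_k-q_k+g-g^\varepsilon+\gamma_kv+\alpha_kS_km(\tau_kS_k^*S_k)S_k^*v.$$

The element $\xi$ of (13) is thus

$$\xi_k=g-g^\varepsilon+\alpha_kS_k\big[m(\tau_kS_k^*S_k)S_k^*v-m(\tau_kT^*T)T^*v-(u_k-e_k)\big].$$

By estimate (33) of the Appendix, the bracket has norm at most $C\|e_k\|\le Ca_k$. Moreover,

$$\|\chi(\tau_kS_kS_k^*)^{-1/2}S_k\|\le C\mu.$$

In case (a) this follows from (9) and $\|S_k\|\le\mu+2\alpha_k\le3\mu$. In case (b) it follows from (9) and $\tau_k\ge\mu^{-2}$. Finally, $\varepsilon\le\mu\alpha_k^2$ because $k<N$. Altogether

$$\|\chi(\tau_kS_kS_k^*)^{-1/2}\xi_k\|\le C\mu\sqrt{\gamma_k}\,a_k,$$

which is the last condition in (14) for small $\mu$. Now (15) and (21) give $\|z_{k+1}\|\le\sqrt{2\kappa}/(\tau_k+\sigma)\le a_{k+1}$. This completes the induction. The bound at $k=N$ follows from (22).

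(ii) For exact data, (3) and (12) give

$$\alpha_kh=\big(r(\tau_kS_k^*S_k)-\alpha_k\big)e_k-e_{k+1}+\tau_kS_k^*\varphi(\tau_kS_kS_k^*)q_k.$$

The function $\sqrt x\,\varphi(x)$ is bounded, so the last term is $O(\tau_k^{-3/2})$ by (11) and (25). Since $|r|\le1$, we obtain

$$\|h\|\le\tau_k\|e_k\|+\tau_{k+1}\|e_{k+1}\|+o(1),$$

which proves the claim.

(iii) Of the lower bound $|\ln\varepsilon|$ on $k_*$ we use only that it tends to infinity and is $o(\varepsilon^{-1/2})$. Both properties survive the normalization $L=1$.

Let $n=\lfloor\tau_N/4\rfloor$ and $M=N-2n$. We have $\tau_N>\sqrt{\mu/\varepsilon}$ and $N\ge\tau_N-\tau_0$. For small $\varepsilon$ it follows that $n\ge\tau_N/8$ and that $M\ge\tau_N/2-\tau_0$ exceeds the lower bound on $k_*$. Also $\tau_k\ge\tau_N/2$ for $k\ge M$. Summing (16), we get

$$\frac{\tau_N}2\sum_{k=M}^{N-1}\|\pi_k\|^2\le2\Theta a_M^2+2nC\alpha_Ma_M^2\le C\tau_N^{-2}.$$

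Split the range of summation into $n$ consecutive pairs. For one pair $(k-1,k)$ we have $\|\pi_{k-1}\|^2+\|\pi_k\|^2\le C\tau_N^{-4}$. Since $p_j=\pi_j-\gamma_jv$, this implies

$$\|p_{k-1}\|+\|p_k\|\le C\tau_N^{-2}\le C\varepsilon/\mu.$$

Hence $k_*\le N$ if $\lambda\ge\lambda_0:=\max\{1,C/\mu\}$.

It remains to show that the rule does not stop too early. Put $k=k_*-1$, and let $C'$ denote constants that may also depend on $\|T\|$. For $j=k,k+1$ we have $\|S_j\|\le\|T\|+2$, and therefore

$$\|F(w_j^\varepsilon)-g^\varepsilon\|\le\|\varphi(\tau_jS_jS_j^*)^{-1}\|\,\|p_j\|\le C'\tau_k\lambda\varepsilon.$$

By (11) and (25) it follows that $\|Te_j\|\le C'(\tau_k\lambda\varepsilon+\alpha_k^2)$. Applying $T$ to the identity

$$\alpha_kh=(1-\alpha_k)e_k-e_{k+1}-\tau_kS_k^*p_k$$

we arrive at

$$\alpha_k\|Th\|\le C'(\tau_k\lambda\varepsilon+\alpha_k^2).$$

Here $Th\ne0$, because $\langle Th,v\rangle=\|h\|^2>0$. Since $k_*\to\infty$ as $\varepsilon\to0$, the term $C'\alpha_k^2$ can be absorbed on the left for small $\varepsilon$. Thus $\tau_k^{-2}\le2C'\lambda\varepsilon/\|Th\|$, and (25) gives the assertion. □

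By (ii), additional smoothness of $w_*-\zeta\neq0$ cannot speed up (3). The cause is that the damping term bypasses the filter $\varphi$. We therefore also consider

$$w_{k+1}^\varepsilon=w_k^\varepsilon-\varphi(\tau_kS_k^*S_k)\big[\tau_kS_k^*(F(w_k^\varepsilon)-g^\varepsilon)+\alpha(w_k^\varepsilon-\zeta)\big], \tag{26}$$

with a constant $\alpha>0$ and

$$\tau_k=\tau_0(1+\sigma\alpha)^k,\qquad\gamma_k=\alpha/\tau_k. \tag{27}$$

For the implicit Euler tableau, (26) lies between the Levenberg-Marquardt step ($\alpha=0$) and the iteratively regularized Gauss-Newton step ($\alpha=1$).

Now let $N$ be the first index with $L\varepsilon>\mu\gamma_N$, again with $N=\infty$ for $\varepsilon=0$. For $\varepsilon>0$ we use the balancing principle [2, 14]: $k_+$ is the smallest $k\le N$ such that

$$\|w_k^\varepsilon-w_j^\varepsilon\|\le\frac{4\varepsilon}{\mu\sqrt{\gamma_j}}\qquad\text{for all }k\le j\le N. \tag{28}$$

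This rule does not involve the source exponent.

**Theorem 2.** Let the tableau be strongly admissible, and assume (4), (5) and (10). Let $\mu>0$ be sufficiently small, depending only on the tableau, $\kappa$ and $\sigma$. Suppose that

$$0<\alpha\le\mu^2,\qquad\|w_0-w_*\|\le\sqrt{\kappa\gamma_0}/L\le\rho/2,$$

and that $w_*-\zeta=(T^*T)^\nu v_0$ with $1/2\le\nu\le1$. Let $E>0$ be an upper bound for $\|v_0\|$ and for $\gamma_0^{-\nu}\|w_0-w_*\|$. Then for $0\le k\le N$ the iterates (26)–(27) lie in $B_\rho(w_*)$ and

$$\|w_k^\varepsilon-w_*\|\le\frac2\mu\max\Big\{E\gamma_k^\nu,\ \frac\varepsilon{\sqrt{\gamma_k}}\Big\}. \tag{29}$$

Moreover, $N=O(|\ln\varepsilon|)$ and $\|w_{k_+}^\varepsilon-w_*\|=O(\varepsilon^{2\nu/(2\nu+1)})$ as $\varepsilon\to0$.

*Proof.* Let $L=1$ and $h=w_*-\zeta$. We may take $v\in\mathcal N(T^*)^\perp$. The polar decomposition of $T$ then gives $v=(TT^*)^{\nu-1/2}v_1$ with $\|v_1\|\le E$. As in the analysis of Tikhonov regularization [13], we use the linearized bias $\delta_k=\gamma_k(\gamma_k+T^*T)^{-1}h$. By spectral calculus,

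$$\|\delta_k\|\le E\gamma_k^\nu,\qquad\|\delta_{k+1}-\delta_k\|\le\alpha\|\delta_k\|,\qquad\|\gamma_kv-T\delta_k\|\le E\gamma_k^{\nu+1/2}. \tag{30}$$

The last bound uses $\gamma_kv-T\delta_k=\gamma_k^2(\gamma_k+TT^*)^{-1}v$. Define

$$\beta_k=\frac1\mu\max\Big\{E\gamma_k^\nu,\frac\varepsilon{\sqrt{\gamma_k}}\Big\},\quad a_k=\min\{\sqrt{2\kappa\gamma_k},\beta_k\},\quad s_k=\frac{a_k^2}{2\kappa\gamma_k},\quad d_k=(1-s_k)\delta_k.$$

Either $s_k=1$ or $a_k=\beta_k$. In both cases

$$\|d_k\|\le(1-s_k)E\gamma_k^\nu\le\mu a_k. \tag{31}$$

Put $Q=1+\sigma\alpha<2$. The ratios $\beta_{k+1}/\beta_k$ and $a_{k+1}/a_k$ lie in $[Q^{-1},Q^{1/2}]$. Hence $s_{k+1}/s_k\in[Q^{-1},Q^2]$ and $|s_{k+1}-s_k|\le3\alpha$.

If $s_k=s_{k+1}=1$, then $d_{k+1}=d_k=0$. Otherwise $a_j=\beta_j$ for $j=k$ or $j=k+1$, so that $\beta_k\le Q^{3/2}a_k\le3a_k$. Then (30) gives

$$\|d_{k+1}-d_k\|\le4\alpha\|\delta_k\|\le12\mu\alpha a_k.$$

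For small $\mu$ the first two conditions in (14) therefore hold, as does $\alpha\le\eta$.

We prove by induction that $\|e_k+d_k\|\le a_k$ for $k\le N$. This gives $\|e_k\|\le\frac54a_k\le\rho$, and hence (29). The case $k=0$ follows from (31) and $\|e_0\|\le\min\{\sqrt{\kappa\gamma_0},\mu\beta_0\}\le a_0/\sqrt2$.

Let the claim hold for some $k<N$, and write $m_k=m(\tau_kS_k^*S_k)$. By (12) and the identity $\varphi=1-x\varphi m$, the step (26) becomes $e_{k+1}=e_k+\alpha(u_k-e_k)-\tau_kS_k^*\pi_k$ with

$$\pi_k=\varphi(\tau_kS_kS_k^*)\big[F(w_k^\varepsilon)-g^\varepsilon+\gamma_kv+\alpha S_km_k(u_k-e_k)\big].$$

The element $\xi$ of (13), with $s=s_k$, is

$$\xi_k=(g-g^\varepsilon)+(1-s_k)(\gamma_kv-T\delta_k)-(S_k-T)d_k+\alpha S_k(m_k-I)(u_k-e_k).$$

The first term has norm at most $\mu\sqrt{\gamma_k}\min\{\sqrt{\gamma_k},\beta_k\}$, because $k<N$. By (30) and (31), the second has norm at most $\mu\sqrt{\gamma_k}\,a_k$ and the third at most $\frac54\mu a_k^2$. So all three are bounded by $C\mu\sqrt{\gamma_k}\,a_k$. By (9), the image of the fourth under $\chi(\tau_kS_kS_k^*)^{-1/2}$ has norm at most

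$$C\alpha\tau_k^{-1/2}a_k=C\sqrt{\alpha\gamma_k}\,a_k\le C\mu\sqrt{\gamma_k}\,a_k.$$

Thus (14) holds for small $\mu$, and (15) yields $\|e_{k+1}+d_{k+1}\|\le a_k/Q\le a_{k+1}$.

The bound on $N$ follows from (27). Let $l$ be the first index with $E\gamma_l^{\nu+1/2}\le\varepsilon$, and put $n=\min\{l,N\}$. Then $k=n$ satisfies (28): this is trivial if $n=N$ and follows from (29) otherwise. Hence $k_+\le n$ and

$$\|e_{k_+}\|\le\|e_n\|+\frac{4\varepsilon}{\mu\sqrt{\gamma_n}}.$$

As $\varepsilon\to0$ we have $\gamma_l\asymp\varepsilon^{2/(2\nu+1)}$ and $\gamma_N\asymp\varepsilon$. Since $\nu\ge1/2$, it follows that $\gamma_n\asymp\varepsilon^{2/(2\nu+1)}$, and (29) gives the stated rate. □

## 4. Examples

Table 1 lists some A-stable tableaux. Their stability functions can be found in [7]. By Proposition 1, all Radau IA, Radau IIA and Lobatto IIIC methods are strongly admissible. A Gauss method is admissible exactly when its number of stages is odd.

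Table 1: The function $\chi$ for some RK methods.

| Method | $\chi(x)$ | $r(\infty)$ | Covered by |
|---|---|---|---|
| Implicit Euler (Levenberg-Marquardt) | $2+x$ | $0$ | Theorems 1 and 2 |
| Radau, two stages | $2+x^2/(6+x)$ | $0$ | Theorems 1 and 2 |
| Implicit trapezoidal or midpoint | $2$ | $-1$ | Theorem 1, case (a) |
| Gauss, two stages | $2+x^2/6$ | $1$ | neither; see Proposition 3 |

The test problem of [15] satisfies our assumptions. There $F(w)=\exp(Kw)$ on $L^2[0,1]$, where $K$ is the inverse of $-d^2/dt^2$ with Dirichlet conditions, and $w_*(t)=t(1-t)$. Since $\|Kw\|_\infty\le\|w\|/\sqrt{48}$, condition (4) holds with $\rho=1$ and $L=1/40$. For $\zeta=0$, condition (5) holds with $v=2/F(w_*)$, so $L\|v\|\le1/20$. After scaling, Theorem 1 applies with $w_0=0$, any admissible A-stable tableau and any $\sigma<19/20$.

We now show that the hypotheses are needed. The examples in Propositions 3 and 4 are finite-dimensional. They become ill-posed if one adds an orthogonal summand on which $F$ is a compact linear operator of infinite rank, and the iteration then decouples.

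**Proposition 3.**

(i) Let $r(\infty)=1$ and let (21) hold. For $F(w)=\theta w$ on $\mathbb R$, with $\theta>0$, $\zeta\ne w_*$ and exact data, the iteration (3) does not converge to $w_*$ from any starting point.

(ii) Under (4), (5) and $L\|v\|\le1$, no method can guarantee convergence to $w_*$, however small $\|T\|$, $\|w_0-w_*\|$ and $\|\zeta-w_*\|$ are.

*Proof.* (i) Since $r$ is rational, $1-r(\tau_k\theta^2)=O(\tau_k^{-1})$. If $e_k\to0$, then (3) gives $e_{k+1}-e_k=-\tau_k^{-1}(w_*-\zeta+o(1))$. This is impossible because $\sum\tau_k^{-1}=\infty$.

(ii) Take $F(w)=w^2/2$, $g=\theta^2/2$ and $w_0=\zeta=0$, with small $\theta>0$. Both solutions $\pm\theta$ satisfy (5) with $L=v=1$. □

The next result shows that, when $\Theta=1$, the number $1$ in (10) cannot be increased.

**Proposition 4.** Let the tableau be admissible, and let $0<\kappa<1$, $\kappa+\sigma>1$ and $\tau_k=\tau_0+\sigma k$ with $\tau_0>1$. Consider

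$$F(x,y)=\theta x+\tfrac12y^2,\qquad g=0,\qquad w_*=(0,0),\qquad\zeta=(-\theta\kappa,0),$$

for which $L=1$, $v=\kappa$ and $\|T\|=\theta$. For all but countably many $\theta>0$ and almost every $w_0\in\mathbb R^2$, the iterates (3) with exact data satisfy $\sup_k\tau_k\|w_k-w_*\|=\infty$.

*Proof.* With $\alpha_k=1/\tau_k$ and $w_k=(x_k,y_k)$, the iteration is

$$x_{k+1}=x_k-\theta\tau_kp_k-\alpha_k(x_k+\theta\kappa),\qquad y_{k+1}=(1-\alpha_k-\tau_kp_k)y_k.$$

Each step is a real analytic map of $\mathbb R^2$ whose Jacobian determinant at the origin is $(r(\tau_k\theta^2)-\alpha_k)(1-\alpha_k)$. Exclude the countably many $\theta$ for which one of these numbers vanishes. Then each step is a local diffeomorphism outside a null set, so preimages of null sets are null. For almost every $w_0$ we therefore have $y_k\ne0$ for all $k$.

Eliminating $p_k$ gives

$$\frac{y_{k+1}}{y_k}=1-(1-\kappa)\alpha_k+\frac{x_{k+1}-x_k+\alpha_kx_k}\theta.$$

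Suppose that $\|w_k\|=O(1/k)$. Then

$$\ln|y_{k+1}|-\ln|y_k|=-(1-\kappa)\alpha_k+\frac{x_{k+1}-x_k}\theta+O(k^{-2}).$$

Summation yields $\ln|y_k|=-\frac{1-\kappa}\sigma\ln k+O(1)$. Since $(1-\kappa)/\sigma<1$, this contradicts $y_k=O(1/k)$. □

Finally we show that the stopping rules had to be changed.

**Proposition 5.** Let the assumptions of Theorem 1 hold with a strongly admissible tableau and $w_0=\zeta$. Let $F=T$ be linear and compact, with an infinite singular system $Tx_j=\theta_jy_j$, and suppose that $\langle w_*-\zeta,x_j\rangle\ne0$ for all $j$. Take $\varepsilon=\theta_j$ and $g^\varepsilon=g+\varepsilon y_j$. If (3) is stopped by either rule in (6), with any fixed $C_0>0$ or $\lambda>1$, then the error stays bounded away from zero as $j\to\infty$.

*Proof.* Here $e_k$ denotes the error for exact data, and $\alpha_k=1/\tau_k\le1/2$. We have $e_k=P_k(T^*T)(\zeta-w_*)$, where

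$$P_0=1,\qquad P_{k+1}(t)=\big(r(\tau_kt)-\alpha_k\big)P_k(t)+\alpha_k.$$

Each $P_k$ is continuous with $P_k(0)=1$, so $Te_k\ne0$. For fixed $t>0$, the numbers $\tau_kP_k(t)$ obey an affine recursion whose coefficients tend to $r(\infty)\in(-1,1)$ and to $1$. Hence they converge to $1/(1-r(\infty))$. Together with (25), this gives constants $c',c''>0$ with

$$c'\le\tau_k\|Te_k\|\le c''\qquad\text{for all }k. \tag{32}$$

By linearity, $w_k^\varepsilon-w_*=e_k+t_kx_j$, where

$$t_0=0,\qquad t_{k+1}=(1-\alpha_k-f_k)t_k+f_k,\qquad f_k=\tau_k\varepsilon^2\varphi(\tau_k\varepsilon^2).$$

Put $M=1+C_0$ for the first rule and $M=1+c''/(\lambda-1)$ for the second. Consider the indices with $\tau_k\varepsilon\le M$. For small $\varepsilon$ they satisfy $\tau_k\varepsilon^2/2\le f_k\le1/2$, and so $0\le t_k\le1$. We claim that

$$t_k\ge\ell_k:=c\,\varepsilon^2(\tau_k^2-\tau_0^2),\qquad c=\frac1{16M^2}.$$

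This holds for $k=0$. Since $\ell_k\le1/2$ and $\tau_{k+1}^2-\tau_k^2\le3\tau_k$, the inequality $t_k\ge\ell_k$ implies

$$t_{k+1}\ge\ell_k+f_k(1-\ell_k)-\alpha_k\ell_k\ge\ell_k+\big(\tfrac14-c\big)\tau_k\varepsilon^2\ge\ell_{k+1}.$$

On this range of indices the residual $Te_k+(t_k-1)\varepsilon y_j$ differs from $Te_k$ by at most $\varepsilon$. By (32), for small $\varepsilon$ the discrepancy principle therefore stops at an index with $c'/(\lambda+1)\le\tau_k\varepsilon\le M$. The first rule stops at an index with $C_0<\tau_k\varepsilon\le M$. In both cases $\ell_k$ stays bounded away from zero at the stopping index, whereas $\|e_k\|=O(\varepsilon)$. □

## 5. Conclusions

Under the Lipschitz condition (4), the source condition (5) and proper scaling, the modified RK-type iteration converges locally with the exact order $1/\tau_k$ when $\zeta\ne w_*$. For A-stable tableaux this holds if $R(\infty)\ne1$ and $L\|v\|+\sigma<1$, and it can fail if $R(\infty)=1$ or $L\|v\|+\sigma>1$. With noisy data the iteration should be stopped when $\tau_k$ is of order $\varepsilon^{-1/2}$, rather than $\varepsilon^{-1}$. For strongly admissible tableaux, filtering the damping term gives rates up to $O(\varepsilon^{2/3})$ in logarithmically many steps.

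The results do not cover explicit tableaux, source exponents outside $[1/2,1]$, or the endpoint $L\|v\|+\sigma=1$ with $\sigma>0$. We have not optimized the constants $\mu$ and $\lambda_0$, and we do not claim that (10) is sharp when $\Theta>1$.

## 6. Appendix

Throughout the paper we use the identity $f(S^*S)S^*=S^*f(SS^*)$ for continuous $f$. The first estimate below is a commutator bound of the kind used in [10, Assumption 4].

**Lemma.** Let $m$ be a rational function that is bounded on $[0,\infty)$. There is a constant $C$, depending only on $m$, such that for all bounded $S,T:X\to Y$ and $0<\tau\le\tau'$,

$$\|m(\tau S^*S)S^*-m(\tau T^*T)T^*\|\le C\|S-T\|, \tag{33}$$

$$\|m(\tau'T^*T)-m(\tau T^*T)\|\le C\ln(\tau'/\tau). \tag{34}$$

*Proof.* The function $xm'(x)$ is bounded on $[0,\infty)$, which gives (34).

In (33) we may take $\tau=1$, after replacing $S,T$ by $\sqrt\tau S,\sqrt\tau T$. On the complexification of $X\times Y$ consider the selfadjoint operators

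$$\mathbb S=\begin{pmatrix}0&S^*\\S&0\end{pmatrix},\qquad\mathbb T=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},$$

and let $\tilde m(t)=t\,m(t^2)$. The operator in (33) is the upper right entry of $\tilde m(\mathbb S)-\tilde m(\mathbb T)$.

The rational function $\tilde m$ has no real poles and grows at most linearly. It is therefore an affine function plus a finite linear combination of terms $(t-t_0)^{-j}$ with $t_0\notin\mathbb R$. For each such term the resolvent identity gives

$$\|(\mathbb S-t_0)^{-j}-(\mathbb T-t_0)^{-j}\|\le j\,|\operatorname{Im}t_0|^{-j-1}\|\mathbb S-\mathbb T\|.$$

Since $\|\mathbb S-\mathbb T\|=\|S-T\|$, this proves (33). □
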